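# A Polynomial Bifactor Integrality Gap for the COST-DISTANCE Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the flow relaxation of the COST-DISTANCE problem of Meyerson, Munagala, and Plotkin [10]. An instance consists of an undirected $n$-vertex graph $G$ with non-negative edge costs $c$ and lengths $\ell$, a root $r$, and a set $S$ of $k$ terminals with weights $w(t)\ge0$. A tree $T$ containing $r$ and $S$ has value $c(T)+\sum_t w(t)\ell_T(r,t)$, where $\ell_T$ denotes distance in $T$. Let OPT be the least such value.

Chekuri, Khanna, and Naor [2] obtained a deterministic $O(\log k)$-approximation by using the distances in an LP solution as estimates for those in an optimal tree. They asked whether the gap of their LP is $o(\log k)$, and Gholami and Hajiaghayi [3] recently showed that it is not. This leaves open whether the LP distances can be matched within a constant factor by paying, say, a polylogarithmic factor more for the edges. We show that they cannot, and we determine the price.

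**LP Formulation:** Each edge gives two opposite arcs, and $\mathcal P_t$ is the set of simple directed $r$–$t$ paths. The program (P) of [2] minimizes $C+D$, where

$$C=\sum_e c(e)x(e),\qquad D=\sum_{t\in S} w(t)\gamma_t,\qquad \gamma_t=\sum_{p\in\mathcal P_t}\ell(p)f(p),$$

over $x,f\ge0$ satisfying, for every terminal $t$ and arc $e$,

$$\sum_{p\in\mathcal P_t}f(p)=1,\qquad \sum_{p\in\mathcal P_t:\,e\in p}f(p)\le x(e).$$

**Bifactor Gap:** For $\beta\ge1$, let $g(k,\beta)$ be the least $\alpha$ such that

$$\mathrm{OPT}\le \alpha C+\beta D\tag{1}$$

for every instance with at most $k$ terminals and every feasible solution to (P). We prove that for every fixed integer $m\ge1$ and fixed $\beta$,

$$g(k,\beta)=\Theta\big(k^{1/(2m)}\big)\qquad\text{if } 2m-1<\beta<2m+1 .$$

So the gap is of order $k^{1/2}$ for $1<\beta<3$, of order $k^{1/4}$ for $3<\beta<5$, and so on. We do not determine its order at the odd integers themselves. We also show that a polylogarithmic $\alpha$ requires $\beta=\Omega(\log k/\log\log k)$, which is tight, and that for every fixed $\beta$ the gap is polynomial in $n$. All the lower bounds use unit weights. They limit the relaxation and are not hardness results.

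The same bounds hold for the budgeted problem, known as *length-constrained Steiner tree*. Its LP minimizes $C$ using only paths of length at most $h$, and a tree has *slack* $\beta$ if $\ell_T(r,t)\le\beta h$ for all $t$. Marathe *et al* [9] gave an $O(\log k)$-approximation with slack $O(\log k)$. Hershkowitz and Huang [5] gave an $O(n^\epsilon/\epsilon)$-approximation with slack $O(1/\epsilon)$, measured against the integral optimum. Hershkowitz *et al* [6] round the LP in planar graphs with constant slack and polylogarithmic loss, and note that no such approximation is known in general graphs. Our examples rule one out relative to this LP.

The closest earlier examples are the directed Steiner tree gaps of Zosin and Khuller [11] and of Li and Laekhanukit [7], which are $\Omega(\sqrt k)$ and $n^{\Omega(1)}$ respectively. They give polynomial gaps when the length bound is exact (see [6]). We know of no earlier polynomial gap for $\beta\ge3$. The obstacle is that an undirected path can then afford to use another terminal as a shortcut. We adapt the examples of [11, 7] into an undirected gadget and nest it $m$ levels deep, in a tree-like manner reminiscent of the group Steiner instances of [4]. The main point is that each shortcut bypasses only one level.

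## 2 The Lower Bound

Fix integers $q\ge2$ and $L,s,m\ge1$, and let

$$d=2s-1,\qquad a=2Lq,\qquad \rho=\binom ds q^{-s}.$$

The bounds in terms of $k$ need only $s=d=1$, in which case $\rho=1/q$.

**Gadget:** Let $X$ be the set of $d\times a$ matrices with entries in $[q]$. A *label* is a sequence $\lambda=((j_1,y_1),\dots,(j_d,y_d))$ with $j_i\in[a]$ and $y_i\in[q]$. The set $\Lambda$ of labels has size $B=(2Lq^2)^d$. A matrix $A$ *agrees* with $\lambda$ in row $i$ if $A(i,j_i)=y_i$, and *fits* $\lambda$ if it agrees in every row.

The gadget has a *source* and, for each $A\in X$, an inner vertex $A$ and a *port* $A^+$. Its edges are as follows.

- An *entry* edge of cost $1$ and length $0$ joins the source to each $A$.
- A *switch* edge of cost $0$ and length $1$ joins any two distinct matrices that differ in at most one position per row.
- An *exit* edge of cost $q^{-d}$ and length $0$ joins each $A$ to $A^+$.

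A simple path from the source to a port consists of one entry edge, some switch edges, and one exit edge. Call it *short* if it has fewer than $2L$ switch edges. An edge set *serves* $\lambda$ if it contains a short path to a port whose matrix fits $\lambda$.

LEMMA 2.1. *A set $F$ of gadget edges serves at most $\rho B\,c(F)$ labels.*

*Proof.* For each matrix $A'$ whose port is reached by a short path in $F$, fix one such path and let $\phi(A')$ be its first inner vertex. The entry edge of $\phi(A')$ and the exit edge of $A'$ are in $F$, and the two matrices differ in fewer than $2L$ positions per row.

A served label fits some such $A'$. Since $d=2s-1$, it either agrees with $\phi(A')$ in at least $s$ rows, or disagrees with it in at least $s$ rows. We bound the probability of each case for a uniformly random label.

The label agrees with a given matrix in at least $s$ rows with probability at most $\binom ds q^{-s}=\rho$. So the first case contributes at most $\rho$ per entry edge of $F$.

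In the second case there are $s$ rows $i$ in which $A'$ and $\phi(A')$ differ at position $j_i$. For a given $A'$, this has probability at most $\binom ds(2L/a)^s=\rho$. Conditioned on $j_1,\dots,j_d$, the label fits $A'$ with probability $q^{-d}$. So the second case contributes at most $\rho q^{-d}$ per exit edge of $F$. The total is at most $\rho\,c(F)$. □

**Composition:** The terminals are the words in $\Lambda^m$, so $k=B^m$, and each has weight $1$. The rest of $G$ consists of copies of the gadget. Each copy has a *type* $u\in\Lambda^j$, where $0\le j<m$ is its *level*, and its costs are multiplied by $B^{-j}$.

Start with one copy, whose type is the empty word and whose source is $r$. For each copy, of type $u$ say, each of its ports $A^+$, and each label $\lambda$ that $A$ fits, do the following.

- If $|u|<m-1$, create a *child* copy of type $u\lambda$ and identify its source with $A^+$.
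- If $|u|=m-1$, join $A^+$ to the terminal $u\lambda$ by a *terminal edge* of cost $0$ and length $L$.

There are many copies of each non-empty type, but each terminal is a single vertex.

LEMMA 2.2. *On $G$, the program (P) has a feasible solution with $C=2m$ in which every flow path has length at most $L+m$.*

*Proof.* To cross a gadget with a label $\lambda$, enter at a uniformly random matrix $A$. Overwrite the $d$ positions named by $\lambda$ to obtain a matrix $A'$ that fits $\lambda$. Move to $A'$ by at most one switch edge, and exit there. Each entry edge is used with probability $1/|X|$, and each exit edge with probability at most $q^d/|X|$.

For $t=\lambda_1\cdots\lambda_m$, cross the top copy with $\lambda_1$. At the port reached, cross the child of type $\lambda_1$ with $\lambda_2$. Continue in this way with independent choices, and finish with the terminal edge to $t$. This path has length at most $L+m$, and its distribution is the flow of $t$.

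Let $K$ be a copy of type $u\in\Lambda^j$. All terminals with prefix $u$ cross $K$ with the same probability $\pi(K)$, and no other terminal crosses it. In the direction of the flow, give capacity $\pi(K)/|X|$ to the entry arcs of $K$ and $\pi(K)q^d/|X|$ to its exit arcs. Give capacity $1$ to all arcs of cost zero. This is feasible, and $K$ contributes $2\pi(K)B^{-j}$ to $C$. The values $\pi(K)$ sum to $1$ over the copies of any one type, so each level contributes $2$. □

LEMMA 2.3. *Every tree $T$ in $G$ that contains $r$ and $S$ satisfies*

$$\frac1k\sum_{t\in S}\ell_T(r,t)\ \ge\ L\,\big(2m+1-2\rho\,c(T)\big).$$

*Proof.* Call a word $u\lambda$ *served* if the edges of $T$ in some copy of type $u$ serve $\lambda$. Let $T_j$ be the set of edges of $T$ in copies of level $j$. By Lemma 2.1 and the scaling of costs, at most $\rho B^{j+1}c(T_j)$ of the $B^{j+1}$ words of length $j+1$ are served. A uniformly random terminal therefore has at most $\rho\,c(T)$ served prefixes in expectation. It suffices to show that a terminal $t$ with $b$ unserved non-empty prefixes has $\ell_T(r,t)\ge L+2Lb$.

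Let $t_1,t_2,\dots$ be the terminals on the $r$–$t$ path in $T$, in order and ending with $t$, and put $t_0=r$. Let $P_i$ be the segment from $t_{i-1}$ to $t_i$. Then $P_1$ has one terminal edge, and every later segment has two. To each unserved prefix $u\lambda$ of $t$ we assign edges of total length at least $2L$. Let $i\ge 1$ be the first index for which $t_i$ has prefix $u\lambda$.

*Case 1: $i>1$ and $t_{i-1}$ has prefix $u$.* Assign the two terminal edges of $P_i$. Here $u$ is the longest common prefix of $t_{i-1}$ and $t$, so no other prefix receives these edges.

*Case 2: $i=1$, or $t_{i-1}$ does not have prefix $u$.* The vertex before $t_i$ is a port of a copy of level $m-1$. That copy equals or descends from a copy $K$ of type $u$. Let $G_K$ be the union of $K$ and its descendants. An edge leaving $G_K$ either meets the source of $K$ or leads to a terminal with prefix $u$. Since $P_i$ has no internal terminals, it must contain the source of $K$.

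A copy together with its descendants meets the rest of $G-S$ only at its source. As $P_i$ is simple, it runs inside $K$ from the source to a port and then leaves $K$ for good. It leaves into a child of type $u\lambda$, or along a terminal edge to $u\lambda$. Either way, the matrix of that port fits $\lambda$. Since $u\lambda$ is unserved, $P_i$ uses at least $2L$ switch edges of $K$, and we assign these. Different prefixes receive switch edges from different levels.

No edge is assigned twice, and the terminal edge of $P_1$ is never assigned. Hence $\ell_T(r,t)\ge L+2Lb$. □

THEOREM 2.1. *The following hold even for unit weights.*

(i) *For fixed $m$ and fixed $1\le\beta<2m+1$, we have $g(k,\beta)=\Omega(k^{1/(2m)})$.*

(ii) *For all integers $k,m\ge1$, we have $g(k,2m)\ge k^{1/(2m)}/(34m^2)$.*

(iii) *There is an absolute constant $\eta>0$ such that, for every $\beta\ge1$, there are instances with arbitrarily large $n$ on which (1) requires $\alpha\ge n^{\eta/\beta^2}/(4\beta)$.*

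*The same bounds hold for the gap of the length-constrained LP with the corresponding slack.*

*Proof.* Multiply all costs by $2\rho Lk$. Lemma 2.3 then gives $\mathrm{OPT}\ge(2m+1)Lk$, while Lemma 2.2 gives $C=4m\rho Lk$ and $D\le(L+m)k$. So (1) implies

$$\alpha\ \ge\ \frac{2m+1-\beta(1+m/L)}{4m\rho}.\tag{2}$$

For the length-constrained problem, keep the original costs and take $h=L+m$. The LP value is at most $2m$. By Lemma 2.3, a tree with slack $\beta$ costs at least $2m$ times the right side of (2). It remains to choose the parameters.

(i) Take $s=1$ and a constant $L$ that makes the numerator of (2) positive. Take the largest $q$ with $(2Lq^2)^m\le k$. Then $\alpha=\Omega(q)=\Omega(k^{1/(2m)})$.

(ii) Take $s=1$ and $L=4m^2$, so that (2) reads $\alpha\ge q/(8m)$. Let $y=k^{1/(2m)}/(\sqrt8\,m)$. If $y\ge2$, then $q=\lfloor y\rfloor\ge2y/3$ gives at most $k$ terminals and the stated bound. Otherwise the stated bound is less than $1$, and a single edge of cost $1$ and length $0$ proves it.

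(iii) Take $q=8$ and $L=m=\lceil\beta\rceil\le2\beta$, and let $s$ grow. The numerator of (2) is at least $1$ and $\rho\le2^{-s-1}$, so $\alpha\ge2^s/(4\beta)$. A copy has $8^{16md}$ ports, and each port has $(16m)^d$ children or terminal edges. There are $m$ levels, so $n=2^{O(m^2s)}$. Hence $2^s\ge n^{\eta/\beta^2}$ for an absolute constant $\eta>0$. □

## 3 A Matching Rounding

We now show that the exponent $1/(2m)$ is correct. As in [9, 10, 2], we work in rounds that connect terminals to a smaller set of centers. To match Theorem 2.1, a round must shrink the terminal set by a factor $z^2$ at cost $O(zC)$, and add only about $2\gamma_t$ to the distance of $t$.

We begin with the filtering step of Lin and Vitter [8]. Fix $\epsilon=1/J$ for a positive integer $J$, and set $h_t=(1+\epsilon)\gamma_t$. By Markov's inequality, the paths of $t$ of length at most $h_t$ carry flow at least $\epsilon/2$. Discard the other paths, rescale the flow to $1$, and multiply $x$ by $2/\epsilon$. We keep the names $x,f$ for the new solution, whose cost is $C'=2C/\epsilon$, and consider only paths with positive flow. We may assume $C'>0$, since otherwise these paths are all free.

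**Mass and Prefixes:** Let $\mu(v)$ be the sum of $c(e)x(e)$ over the arcs with head $v$, so that the total mass is $C'$. The capacity constraints give, for every vertex set $U$ and terminal $t$,

$$\mu(U)\ \ge\sum_{p\in\mathcal P_t}f(p)\cdot c\big(\text{arcs of $p$ with head in $U$}\big).\tag{3}$$

Read each path $p\in\mathcal P_t$ from $t$ toward $r$. Its *$\delta$-prefix* consists of the vertices $v$ with $c(p[t,v])\le\delta$. Its *window* runs from the last vertex of the $\Delta$-prefix to the last vertex of the $2\Delta$-prefix, inclusive, where $\Delta$ is set below. If the $\delta$-prefix omits $r$, the arcs of $p$ with heads in it cost more than $\delta$. Likewise, if the window omits $r$, the arcs of $p$ with heads in it cost more than $\Delta$.

We choose centers by a scan in order of length, similar to the one in [3]. The other terminals are gathered into stars that share one onward path, like the bunches of [1].

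LEMMA 3.1. *Given a set $R$ of $N\ge1$ terminals and an integer $z\ge1$, we can find in polynomial time fewer than $N/z^2$ centers in $R$ and an edge set $F$ of cost $O(zC'/\sqrt\epsilon)$ with the following property. Every non-center $t\in R$ is joined in $F$ either to $r$ within length $(1+\epsilon)h_t$, or to a center $t'$ with $h_{t'}\le h_t$ within length $(2+\epsilon)h_t$.*

*Proof.* Let $\Delta=2z^2C'/N$. Start with $W=\{r\}$ and scan $R$ in non-decreasing order of $h_t$. When $t$ is scanned, call one of its paths *good* if its window meets the current $W$. If the good paths carry flow less than $1/2$, make $t$ a center and add the windows of its other paths to $W$. These windows are disjoint from the old $W$, so by (3) the mass of $W$ grows by more than $\Delta/2$. Hence there are fewer than $2C'/\Delta=N/z^2$ centers.

Let $p$ be a good path of a non-center $u$. Its window contains a vertex $y$ that is either $r$ or lies in the window of a path $p'$ of an earlier center $t'$. In the latter case $h_{t'}\le h_u$. For $v$ in the $\Delta$-prefix of $p$, the *continuation* of $p$ from $v$ is $p[v,y]$, followed by $p'[y,t']$ if $y\ne r$. It costs at most $4\Delta$. By the definition of the window, $y$ lies on $p[v,r]$.

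Suppose that $i\ge1$ non-centers remain to be connected, and put $\delta_i=\sqrt{JC'\Delta/i}$. Apply the first of the following steps that is possible, and repeat.

(a) If $\delta_i>\Delta$, connect any remaining terminal $t$ by the continuation from $t$ of one of its good paths. This costs at most $4\delta_i$.

(b) If a remaining terminal has a flow path of cost at most $\delta_i$, connect it to $r$ by that path.

(c) Otherwise, for each remaining $t$, let $U_t$ be the union of the $\delta_i$-prefixes of its good paths. None of these contains $r$, so $\mu(U_t)>\delta_i/2$ by (3). Thus some vertex $v$ lies in at least $i\delta_i/(2C')$ of the sets $U_t$. For each such $t$, choose a good path $p_t$ whose $\delta_i$-prefix contains $v$, and an index $j\in\{0,\dots,J-1\}$ with

$$j\epsilon h_t\le\ell(p_t[t,v])\le(j+1)\epsilon h_t .$$

Some index $j$ is shared by a non-empty set $Z$ of at least $i\delta_i/(2JC')=\Delta/(2\delta_i)$ terminals. Let $u\in Z$ minimize $h_u$. Connect all of $Z$ by buying the paths $p_t[t,v]$ for $t\in Z$, together with the continuation of $p_u$ from $v$, which is defined because $\delta_i\le\Delta$. The cost is at most $|Z|\delta_i+4\Delta\le9|Z|\delta_i$.

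The length bounds are immediate for (a) and (b). In (c), a terminal $t\in Z$ reaches the vertex $y$ of $p_u$ within length

$$(j+1)\epsilon h_t+(1-j\epsilon)h_u\le(1+\epsilon)h_t .$$

If $y\ne r$, it reaches $t'$ within a further length $h_{t'}\le h_u\le h_t$.

Each step pays at most $9\delta_i$ per terminal connected, and $\delta_i$ increases as $i$ decreases. Therefore

$$c(F)\le9\sum_{i=1}^N\delta_i\le18\sqrt{JC'\Delta N}=18\sqrt{2J}\,zC'.\qquad\square$$

THEOREM 3.1. *Given a feasible solution to (P) and positive integers $m$ and $1/\epsilon$, one can find deterministically, in time polynomial in the input size, $m$, and $1/\epsilon$, a tree $T$ with*

$$c(T)=O\big(\epsilon^{-3/2}m\,k^{1/(2m)}\big)\cdot C\qquad\text{and}\qquad \ell_T(r,t)\le(2m-1)(1+\epsilon)^2\gamma_t\quad\text{for all }t\in S.$$

*Proof.* Let $z=\lceil k^{1/(2m)}\rceil$. Apply Lemma 3.1 to $S$, then to the resulting centers, and so on. Since $k/z^{2m}\le1$, some round among the first $m$ produces no centers and joins all its terminals to $r$. The cost bound follows by summing over the rounds.

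The value of $h$ never increases when we pass from a terminal to its center. So the edges bought join $t$ to $r$ within length

$$\big((m-1)(2+\epsilon)+1+\epsilon\big)h_t\le(2m-1)(1+\epsilon)h_t.$$

Return a shortest-path tree from $r$, with respect to $\ell$, in the union of these edges. □

THEOREM 3.2. *For a fixed integer $m\ge1$ and fixed $\beta\in(2m-1,2m+1)$, we have $g(k,\beta)=\Theta(k^{1/(2m)})$. For fixed $\kappa\ge2$, the least $\beta$ with $g(k,\beta)\le\log^\kappa k$ is $\Theta(\log k/\log\log k)$. Both statements also hold for the gap of the length-constrained LP with slack $\beta$.*

*Proof.* The first statement follows from Theorem 2.1(i) and from Theorem 3.1 with a small constant $\epsilon$.

For the second, suppose that $g(k,\beta)\le\log^\kappa k$, and let $m=\lceil\beta/2\rceil$. Since $g$ is non-increasing in $\beta$, Theorem 2.1(ii) gives $k^{1/(2m)}\le34m^2\log^\kappa k$. Hence $m=\Omega(\log k/\log\log k)$. Conversely, Theorem 3.1 with $\epsilon=1$ and $m=\lceil\log k/\log\log k\rceil$ gives $g(k,8m)=O(\log^{3/2}k)$.

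Finally, every solution of the length-constrained LP is feasible for (P) and has $\gamma_t\le h$, so Theorem 3.1 applies to it as well. □

## References

[1] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. of Algorithms*, 33:73–91, 1999.

[2] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. In *Proceedings of the 12th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[3] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[4] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. on Computing*, 36:1494–1511, 2007.

[5] D E. Hershkowitz and R. Z. Huang. Simple length-constrained minimum spanning trees. arXiv:2410.08170, 2024.

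[6] D E. Hershkowitz, R. Z. Huang, R. Jain, and M. Korimilli. A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201, 2026.

[7] S. Li and B. Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. arXiv:2110.13350, 2021.

[8] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of the 24th Annual ACM Symposium on Theory of Computing*, 1992.

[9] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt. Bicriteria network design problems. *J. of Algorithms*, 28:142–171, 1998.

[10] A. Meyerson, K. Munagala, and S. Plotkin. Cost-Distance: two metric network design. In *Proceedings of the 41st Annual IEEE Symposium on Foundations of Computer Science*, 2000.

[11] L. Zosin and S. Khuller. On directed Steiner trees. In *Proceedings of the 13th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2002.
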